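# A Short Proof of Asymptotic Normality for the Debiased Rank Lasso in High-dimensional Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhao and Li (2026) proved that the debiased data-splitting (DS) rank Lasso is asymptotically normal, with the variance of a full-sample oracle estimator. This paper gives a short, self-contained proof of their theorem. We take the Hoeffding projection of the rank score before linearizing it. The projection is Lipschitz, so the estimation error and the nonparametric error can be treated as one small perturbation. Monotonicity of the score then makes the expansion uniform, and the same expansion localizes the rank Lasso. The argument uses only textbook moment inequalities. It also weakens the sparsity requirement from $q^3\ll n$ to $q^2\ll n$, up to logarithmic factors and the norm of the precision matrix. The finite-sample error bound on which the original proof rests is no longer needed, and we prove it separately.

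**Keywords:** Data splitting, debiased Lasso, Hoeffding projection, monotone score, rank regression

## 1. Introduction

Confidence intervals in high-dimensional regression are commonly built by adding a one-step correction to a penalized estimator. Zhang and Zhang (2014) and van de Geer et al. (2014) developed this approach for least squares. For heavy-tailed errors, Wang et al. (2020) introduced the rank Lasso, Fan et al. (2020a) proposed a debiased version, and Cai et al. (2025) studied debiasing for a smoothed rank loss.

Yang et al. (2026) carried the debiased rank Lasso over to the partially linear model

$$Y=\mathbf x^{\mathrm T}\beta_0+g_0(Z)+\epsilon, \tag{1}$$

in which $\beta_0\in\mathbb R^p$ has $q$ nonzero entries and the function $g_0$ is unknown. Their main result, Theorem 5, states that each debiased coefficient is asymptotically normal and that splitting the sample costs no efficiency. Its proof first establishes a cone condition and a finite-sample error bound, using restricted eigenvalues, the entropy method and contraction. It then controls an empirical process of indicators by bracketing and by counting ties. The Hoeffding projection is taken last, at the true parameter, after a truncation.

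In this paper, we replace that chain by two observations.

1. *The projection should come first.* Averaging the sign of a residual difference over either error turns it into a Lipschitz function. One application of Bernstein's inequality then handles the parameter error and the nonparametric error together. The degenerate remainder is small whether or not the kernel is continuous.
2. *A monotone map that is nearly affine on a grid is nearly affine between grid points.* This deterministic fact removes the need for brackets, for counting ties and for bounds on the largest covariate.

The resulting expansion of the score also localizes the rank Lasso, so no preliminary estimation theory is required.

Both observations have classical roots. The smoothing effect of the Hoeffding (1948) projection was exploited by Sherman (1993) for rank correlation estimators, and by Fan et al. (2020b) in increasing dimension through maximal inequalities for U-processes. Jurečková (1973) and Omelka (2007) studied the small remainder of the Wilcoxon score in fixed dimension, and Tu et al. (2026) obtained Bahadur representations for unpenalized rank regression in growing dimension. Monotonicity and convexity were used to obtain uniform linearity by Jurečková (1969) and Heiler and Willers (1988). Our contribution is an elementary combination of these ideas that works for sparse vectors when $p\gg n$. Like Yang et al. (2026), we discretize the sparse vectors and condition on the training half; see also Chernozhukov et al. (2018) for the latter device.

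Section 2 recalls the DS rank Lasso and its error bound. Section 3 states two lemmas and the main theorem, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2. Rank Lasso for Partially Linear Models

We work in the setting of Yang et al. (2026). There are $N=2n$ independent observations from (1), the error $\epsilon$ is independent of $(\mathbf x,Z)$, and $p\ge2$ and $q\ge1$ may depend on $n$. Put

$$\mathbf m_{\mathbf x}(z)=E(\mathbf x\mid Z=z),\qquad m_0=\beta_0^{\mathrm T}\mathbf m_{\mathbf x}+g_0,\qquad \widetilde{\mathbf x}=\mathbf x-\mathbf m_{\mathbf x}(Z).$$

Let $F$ be the distribution function of $\epsilon$. Let $F^*$ and $f^*$ be the distribution function and density of $\epsilon_1-\epsilon_2$. We write $f_0=f^*(0)$, $\ell_n=\sqrt{\log p/n}$ and $L_n=\sqrt{\log(p\vee n)}$.

### 2.1 Data-Splitting Rank Lasso

The sample is divided into halves $\mathcal D_1$ and $\mathcal D_2$. Estimators $\widehat m_0^{(l)}$ and $\widehat{\mathbf m}_{\mathbf x}^{(l)}$ are fitted on $\mathcal D_l$. For the observations in $\mathcal D_l$, define

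$$\widehat Y_i=Y_i-\widehat m_0^{(3-l)}(Z_i),\qquad \widehat{\mathbf x}_i=\mathbf x_i-\widehat{\mathbf m}_{\mathbf x}^{(3-l)}(Z_i),\qquad u_i(\gamma)=\widehat Y_i-\widehat{\mathbf x}_i^{\mathrm T}(\beta_0+\gamma).$$

The rank loss and the rank score on this half are

$$Q^{(l)}(\gamma)=\frac1{n(n-1)}\sum_{i\ne j}|u_i(\gamma)-u_j(\gamma)|,$$

$$\mathbf S^{(l)}(\gamma)=-\frac1{n(n-1)}\sum_{i\ne j}(\widehat{\mathbf x}_i-\widehat{\mathbf x}_j)\,\mathrm{sign}\{u_i(\gamma)-u_j(\gamma)\}.$$

The score is a subgradient of the convex function $Q^{(l)}$ at every $\gamma$, including those that produce ties.

Let $\mathbf S_0^{(l)}$ be the score with $\epsilon_i$ in place of $u_i(\gamma)$, and let $G^{(l)}$ be the $(1-\alpha_0)$-quantile of $\|\mathbf S_0^{(l)}\|_\infty$ given the $\widehat{\mathbf x}_i$. For constants $c>1$ and $c_0>0$, set

$$\lambda^{(l)}=c(G^{(l)}+c_0\ell_n),\qquad \widehat\beta^{(3-l)}\in\arg\min_\beta\{Q^{(l)}(\beta-\beta_0)+\lambda^{(l)}\|\beta\|_1\}.$$

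The superscript of $\widehat\beta$ records the half used for the nonparametric fit. The DS rank Lasso is $(\widehat\beta^{(1)}+\widehat\beta^{(2)})/2$.

### 2.2 Rates of Convergence

The following conditions are those of Yang et al. (2026). Their constants do not depend on $n$.

**(C1)** For each $l$, with probability at least $1-\rho_n\to1$, the function $\widehat m_0^{(l)}-m_0$ and every coordinate of $\widehat{\mathbf m}_{\mathbf x}^{(l)}-\mathbf m_{\mathbf x}$ are bounded in absolute value by $r_n$ on the support of $Z$. With $a_n=2(\|\beta_0\|_1\vee1)r_n$, we have $a_n=o(1)$ and $a_nr_n=o(\ell_n)$.

**(C2)** $E\exp(\mathbf v^{\mathrm T}\widetilde{\mathbf x})\le\exp(\sigma^2\|\mathbf v\|_2^2/2)$ for all $\mathbf v\in\mathbb R^p$.

**(C3)** The matrix $\Sigma=E(\widetilde{\mathbf x}\widetilde{\mathbf x}^{\mathrm T})$ has an inverse $\Theta$, with columns $\theta_k$.

**(C4)** The density $f^*$ is $L_1$-Lipschitz, is at most $\kappa_u$ everywhere, and is at least $\kappa_l>0$ on $[-\delta_0,\delta_0]$.

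We abbreviate $T=\|\Theta\|_1=\max_k\|\theta_k\|_1$, which may diverge. Conditions (C2) and (C3) give

$$\lambda_{\max}(\Sigma)\le\sigma^2,\qquad T\ge1/\lambda_{\min}(\Sigma)\ge\sigma^{-2},\qquad \Theta_{k,k}\ge\sigma^{-2}.$$

The next result is the finite-sample bound. It plays no part in our proof of the main theorem.

**Theorem 1** *Assume (C1)–(C4), $\log p\le n$ and $\lambda_{\min}(\Sigma)\ge\sigma^2/n$. Let $A>1$ and $\alpha_0\ge2p^{1-A^2}$. With $\sigma_n=\sigma+r_n$ and $\bar c=(c+1)/(c-1)$, put*

$$R_2=\frac{2(1+\bar c)\{c(c_0+5A\sigma_n)+7A\sigma_n\}}{\kappa_l\lambda_{\min}(\Sigma)}\sqrt q\,\ell_n,\qquad R_1=(1+\bar c)\sqrt q\,R_2.$$

*If $4(A\sigma L_n+r_n)R_1+2a_n\le\delta_0$ and $8\kappa_ua_nr_n\le c_0\ell_n$, then for each $l$,*

$$\|\widehat\beta^{(l)}-\beta_0\|_2\le R_2\quad\text{and}\quad\|\widehat\beta^{(l)}-\beta_0\|_1\le R_1$$

*with probability at least $1-\rho_n-\alpha_0-3p^{1-A^2}-p^{-A_n}$, where $A_n\to\infty$.*

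This implies Theorem 2 of Yang et al. (2026), which has larger radii in both its hypothesis and its conclusion. When $\log p>n$ or $\lambda_{\min}(\Sigma)<\sigma^2/n$, their probability bound is vacuous with their universal constants $c_2$ and $c_3$ set to one.

## 3. Robust Statistical Inference

Let $\widehat\Theta$ be an estimator of $\Theta$, with columns $\widehat\theta_k$, and put $\widehat\gamma^{(l)}=\widehat\beta^{(l)}-\beta_0$. For a kernel $K$ and a bandwidth $h$, let

$$\widehat f^{(l)}(\gamma)=\frac1{n(n-1)h}\sum_{i\ne j}K\Big(\frac{u_i(\gamma)-u_j(\gamma)}h\Big),\qquad \widehat f_0=\frac12\sum_{l=1}^2\widehat f^{(l)}(\widehat\gamma^{(l)}),$$

where the first sum is over $\mathcal D_l$. The debiased DS rank Lasso and its variance estimator are

$$\widehat\beta^{\mathrm d}=\frac12\sum_{l=1}^2\Big\{\widehat\beta^{(l)}-\frac{\widehat\Theta^{\mathrm T}\mathbf S^{(l)}(\widehat\gamma^{(l)})}{4\widehat f_0}\Big\},\qquad \widehat\omega_k^2=\frac{\widehat\theta_k^{\mathrm T}\widehat\Sigma\,\widehat\theta_k}{12\widehat f_0^{\,2}}.$$

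Here $\widehat\Sigma$ averages the sample covariance matrices of the $\widehat{\mathbf x}_i$ in the two halves, each with divisor $n$. We need two more conditions.

**(C5)** $K$ is a symmetric, square-integrable, $L_2$-Lipschitz probability density with a finite second moment, and $(f^*)'$ is $L_3$-Lipschitz.

**(C6)** $h\asymp(Tq\log p/n)^{1/4}\vee n^{-1/5}$, and

$$T^3q\log p/\sqrt n=o(1),\qquad T^2a_n\sqrt{q\log p}=o(1),\qquad \sqrt n\,Ta_nr_n=o(1).$$

Condition (C5) and the bandwidth are taken from Yang et al. (2026). Remark 5 checks that their rate assumptions imply those in (C6).

### 3.1 Uniform Linearity of the Rank Score

For independent and identically distributed $O_1,\dots,O_n$, write $P_n$ for the sample mean and $U_nH=\{n(n-1)\}^{-1}\sum_{i\ne j}H(O_i,O_j)$. The projections of a kernel $H$ are $H_1(o)=EH(o,O_2)$ and $H_2(o)=EH(O_1,o)$. The sub-exponential and sub-Gaussian norms are denoted by $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$.

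**Lemma 2** *Suppose $|H(o,o')|\le W(o)$. There is a universal constant $C$ such that, for $2\le\nu\le n$,*

$$\|U_nH-EH-(P_n-E)(H_1+H_2)\|_{L_\nu}\le C\|W\|_{\psi_2}\,\nu/n.$$

Bounds of this type are classical (Arcones and Giné, 1993; de la Peña and Giné, 1999). We include the short proof.

By (C6), we can choose integers $M=M_n\to\infty$ so slowly that $\delta=MT\sqrt q\,\ell_n$ satisfies

$$\sqrt n\,T(\delta^2+a_n\delta+a_nr_n)=o(1). \tag{2}$$

For any such sequence, define

$$\mathcal C=\{\gamma:\|\gamma\|_0\le Mq,\ \|\gamma\|_2\le\delta\},\qquad \xi^{(l)}=\frac1n\sum_{i\in\mathcal D_l}\widetilde{\mathbf x}_i\{F(\epsilon_i)-1/2\}.$$

**Lemma 3** *Under (C1)–(C6), for $l\in\{1,2\}$,*

$$\sqrt n\,T\sup_{\gamma\in\mathcal C}\|\mathbf S^{(l)}(\gamma)-4f_0\Sigma\gamma+4\xi^{(l)}\|_\infty=o_p(1), \tag{3}$$

$$\sqrt n\,\delta\sup_{\gamma\in\mathcal C}|\widehat f^{(l)}(\gamma)-f_0|=o_p(1). \tag{4}$$

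### 3.2 Inference for Individual Coefficients

We now state the main theorem.

**Theorem 4** *Assume (C1)–(C6), $\|\widehat\beta^{(l)}\|_0=O_p(q)$ for $l\in\{1,2\}$, and $T\sqrt{q\log p}\,\|\widehat\Theta-\Theta\|_1=o_p(1)$. Let $\alpha_0\in(0,1)$ be fixed or, more generally, satisfy $\log(1/\alpha_0)=O(\log p)$. Then*

$$\Big\|\sqrt N(\widehat\beta^{\mathrm d}-\beta_0)-\frac1{f_0\sqrt N}\sum_{i=1}^N\Theta\widetilde{\mathbf x}_i\{F(\epsilon_i)-1/2\}\Big\|_\infty=o_p(1). \tag{5}$$

*Moreover, for each $k$, with $\omega_k^2=\Theta_{k,k}/(12f_0^2)$,*

$$\widehat\omega_k/\omega_k\xrightarrow{p}1,\qquad \sqrt N(\widehat\beta_k^{\mathrm d}-\beta_{0,k})/\widehat\omega_k\xrightarrow{d}\mathcal N(0,1).$$

The leading term in (5) involves all $N$ observations and neither nonparametric estimator. This is the sense in which splitting loses no efficiency.

**Remark 5** *Theorem 4 contains Theorem 5 of Yang et al. (2026). They assume (C1)–(C5), the same bandwidth, the same bound on $\|\widehat\beta^{(l)}\|_0$, and $\sqrt n\,Ta_nr_n=o(1)$. Our other three rate conditions follow from theirs, as the table shows. Each entry is required to tend to zero, the last row in probability.*

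| Yang et al. (2026) | Theorem 4 |
|---|---|
| $T^3L_n^3(\log p)^{1/2}q^{3/2}/\sqrt n$ | $T^3q\log p/\sqrt n$ |
| $T^2a_n(\sqrt{q\log p}\vee\log p)$ | $T^2a_n\sqrt{q\log p}$ |
| $Tq\sqrt{\log p}\,\lVert\widehat\Theta-\Theta\rVert_1$ | $T\sqrt{q\log p}\,\lVert\widehat\Theta-\Theta\rVert_1$ |

**Remark 6** *Localizing $\widehat\beta^{(l)}$ through Theorem 1 would leave an exceptional probability $\alpha_0$, which does not vanish when $\alpha_0$ is fixed. Our proof uses only an upper bound on the penalty level and avoids this loss. Since Lemma 3 is uniform, the proof also applies when each initial estimator is corrected on the half whose loss it minimizes.*

## 4. Discussion

The proof is shorter and the conditions are weaker for the same reason. Treating the rank score as a process of indicators produces a remainder of order $(q/n)^{3/4}$, as in quantile regression. Projecting first replaces it by a remainder of order $q/n$, up to logarithms and powers of $T$. For bounded $T$, the first rate condition in (C6) becomes $q\log p=o(\sqrt n)$, the familiar condition for the debiased least squares Lasso.

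We have kept the hypothesis $\|\widehat\beta^{(l)}\|_0=O_p(q)$ of the original theorem. We have not revisited the multiplier bootstrap of Yang et al. (2026).

## Appendix A. Technical Details

Sections A.1–A.3 prove the main theorem. Section A.4 proves Theorem 1 and may be read separately. The letter $C$ denotes constants that do not depend on $n$.

We use the following textbook facts (Vershynin, 2018, Chapters 2 and 6). In them $\nu\ge2$, and the $\varsigma_i$ are independent random signs.

**(F1)** $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Bernstein's inequality, in moment form, is $\|(P_n-E)X\|_{L_\nu}\le C\|X\|_{\psi_1}(\sqrt{\nu/n}+\nu/n)$.

**(F2)** For independent $X_i$, symmetrization gives $\|\sum(X_i-EX_i)\|_{L_\nu}\le2\|\sum\varsigma_iX_i\|_{L_\nu}$. For real $y_i$, Khintchine's inequality gives $\|\sum\varsigma_iy_i\|_{L_\nu}\le(\nu\sum y_i^2)^{1/2}$.

**(F3)** For at most $e^\nu$ random variables, $\|\max_j|X_j|\|_{L_\nu}\le e\max_j\|X_j\|_{L_\nu}$.

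When working on one half, we drop its superscript and condition on the other half, on the event in (C1). All conditional bounds are uniform on that event, so removing the conditioning costs probability at most $\rho_n$.

The observations $O_i=(\mathbf x_i,Z_i,\epsilon_i)$ remain independent and identically distributed. With $\Delta=\widehat{\mathbf m}_{\mathbf x}-\mathbf m_{\mathbf x}$ and $b=\widehat m_0-m_0-\beta_0^{\mathrm T}\Delta$, we have

$$\widehat{\mathbf x}_i=\widetilde{\mathbf x}_i-\Delta(Z_i),\qquad u_i(\gamma)=\epsilon_i-t_i,\qquad t_i=b(Z_i)+\widehat{\mathbf x}_i^{\mathrm T}\gamma,$$

where $\|\Delta(Z)\|_\infty\le r_n$ and $|b(Z)|\le a_n$.

Put $\mathbf d=\widehat{\mathbf x}_1-\widehat{\mathbf x}_2$, $B=b(Z_1)-b(Z_2)$ and $\Psi=2F^*-1$. Integrating out the errors gives $E\mathbf S(\gamma)=E\{\mathbf d\,\Psi(B+\mathbf d^{\mathrm T}\gamma)\}$. Since $E(\widetilde{\mathbf x}\mid Z)=0$ and $|\Psi(B)|\le4\kappa_ua_n$,

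$$\|E\mathbf S(0)\|_\infty\le8\kappa_ua_nr_n,\qquad \tfrac12E(\mathbf d\mathbf d^{\mathrm T})=\mathrm{cov}(\widehat{\mathbf x})=\Sigma+\mathrm{cov}\{\Delta(Z)\}. \tag{6}$$

### A.1 Proof of Lemma 2

**Proof** The variable to be bounded is $U_nH^\circ$, where $H^\circ(o,o')=H(o,o')-H_1(o)-H_2(o')+EH$. It is the average of $(|I||J|)^{-1}\sum_{I\times J}H^\circ(O_i,O_j)$ over all partitions of $\{1,\dots,n\}$ into $I$ and $J$ with $|I|=\lfloor n/2\rfloor$. It therefore suffices to treat one partition.

Symmetrize the sum over $I$ conditionally on the observations in $J$. Then symmetrize the sum over $J$ conditionally on the observations and signs in $I$. This gives

$$\Big\|\sum_{I\times J}H^\circ(O_i,O_j)\Big\|_{L_\nu}\le2\Big\|\sum_{I\times J}\varsigma_i\{H(O_i,O_j)-H_1(O_i)\}\Big\|_{L_\nu}\le4\Big\|\sum_{I\times J}\varsigma_i\varsigma_jH(O_i,O_j)\Big\|_{L_\nu}.$$

Given the data, apply Khintchine's inequality to each set of signs, with the triangle inequality in $L_{\nu/2}$ in between. The right side is at most

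$$4\nu\Big\|\Big\{\sum_{I\times J}H^2(O_i,O_j)\Big\}^{1/2}\Big\|_{L_\nu}\le4\nu n\|P_nW^2\|_{L_\nu}^{1/2}\le C\nu n\|W\|_{\psi_2},$$

where the last step uses (F1). Divide by $|I||J|\ge n^2/6$. ∎

### A.2 Proof of Lemma 3

**Proof** We first check that $\epsilon$ has a density $f\le C$, so that $F$ is Lipschitz. As $f^*$ is even, (C5) gives

$$|f^*(t)-f_0|\le L_3t^2/2. \tag{7}$$

Let $\varphi$ be the characteristic function of $\epsilon$. Then $|\varphi|^2$ is the nonnegative characteristic function of the bounded density $f^*$, so it is integrable (Feller, 1971, Section XV.3). Fourier inversion and (7) give

$$\int|\varphi(v)|^2\,dv=2\pi f_0,\qquad \int\frac{1-\cos tv}{t^2}|\varphi(v)|^2\,dv\le\pi L_3.$$

By Fatou's lemma, $\int(1+v^2)|\varphi(v)|^2dv\le C$. Hence $\int|\varphi|\le C$ by the Cauchy–Schwarz inequality, and inversion yields $f\le C$.

*Step 1: a grid.* Put $s=Mq+1$, $\eta=(M^2T\sqrt n)^{-1}$ and $\tau=\delta+a_n$. For large $n$ we have $2\eta\le\delta$. Define

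$$\mathcal G=\{\gamma\in(\eta/s)\mathbb Z^p:\|\gamma\|_0\le s,\ \|\gamma\|_2\le2\delta\}.$$

Rounding toward zero sends any $s$-sparse vector of Euclidean norm at most $2\delta$ into $\mathcal G$, with $\ell_1$ error at most $\eta$.

Each coordinate on the grid takes at most $4s\delta/\eta+1\le CM^4T^2p^2$ values. Hence $|\mathcal G|\le(CM^4T^2p^3)^s$, and

$$\nu:=2\vee\log(p|\mathcal G|)\le CM^2T^2q\log p=Cn\delta^2=o(n).$$

By (2), $r_n\sqrt s=o(1)$. Thus every $\gamma\in\mathcal G$ satisfies

$$r_n\|\gamma\|_1\le C\delta,\qquad \|\widehat{\mathbf x}_1^{\mathrm T}\gamma\|_{\psi_2}\le C\delta,\qquad \|t_1\|_{\psi_2}\le C\tau. \tag{8}$$

*Step 2: the score at a grid point.* Fix $\gamma\in\mathcal G$ and a coordinate $k$. With $V=\mathbf d^{\mathrm T}\gamma$, Condition (C4) gives

$$|\Psi(B+V)-\Psi(B)-2f_0V|\le2L_1|V|(|B|+|V|).$$

Multiply by $|d_k|$, take expectations, and use (6) and (8). We obtain

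$$|ES_k(\gamma)-4f_0(\Sigma\gamma)_k|\le C(\tau\delta+a_nr_n). \tag{9}$$

For the fluctuation, put $w_i=\widehat x_{i,k}-E\widehat x_{i,k}$, so that $\|w_i\|_{\psi_2}\le C$ and $|w_i-\widetilde x_{i,k}|\le2r_n$. By antisymmetry of the sign, $S_k(\gamma)=-2U_nH$ with $H(O_1,O_2)=w_1\,\mathrm{sign}(u_1-u_2)$. The projections are

$$H_1(O_1)=w_1E\{2F(\epsilon_1-t_1+t_2)-1\mid O_1\},$$

$$H_2(O_2)=-2E[w_1\{F(u_2+t_1)-F(u_2)\}\mid O_2],$$

where the second formula uses $Ew_1=0$. Since $F$ is Lipschitz,

$$|H_1(O_1)-\widetilde x_{1,k}\{2F(\epsilon_1)-1\}|\le C|w_1|(|t_1|+E|t_1|)+2r_n,\qquad |H_2|\le CE|w_1t_1|.$$

Both right sides have $\psi_1$ norm at most $C\tau$. Lemma 2 and (F1) therefore give

$$\|S_k(\gamma)-ES_k(\gamma)+4\xi_k\|_{L_\nu}\le C(\tau\sqrt{\nu/n}+\nu/n)\le C\tau\delta.$$

Write $\mathbf D(\gamma)=\mathbf S(\gamma)-4f_0\Sigma\gamma+4\xi$. By (9) and (F3),

$$E\max_{\gamma\in\mathcal G}\|\mathbf D(\gamma)\|_\infty\le C(\tau\delta+a_nr_n). \tag{10}$$

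*Step 3: between grid points.* Let $\gamma\in\mathcal C$. Choose a signed coordinate vector $\mathbf e$ with $\mathbf e^{\mathrm T}\mathbf D(\gamma)=\|\mathbf D(\gamma)\|_\infty$. Round $\gamma+2\eta\mathbf e$ to a point $\gamma'\in\mathcal G$, and put $\mathbf v=\gamma'-\gamma$. Then $\|\mathbf v-2\eta\mathbf e\|_1\le\eta$ and $\|\mathbf v\|_1\le3\eta$.

Subgradients of a convex function are monotone, so $\mathbf v^{\mathrm T}\mathbf S(\gamma)\le\mathbf v^{\mathrm T}\mathbf S(\gamma')$. Consequently,

$$\eta\|\mathbf D(\gamma)\|_\infty\le\mathbf v^{\mathrm T}\mathbf D(\gamma)\le\mathbf v^{\mathrm T}\mathbf D(\gamma')+4f_0\mathbf v^{\mathrm T}\Sigma\mathbf v\le3\eta\|\mathbf D(\gamma')\|_\infty+C\eta^2.$$

Thus $\sup_{\mathcal C}\|\mathbf D\|_\infty\le3\max_{\mathcal G}\|\mathbf D\|_\infty+C\eta$. Now (3) follows from (10), (2) and $\sqrt n\,T\eta=M^{-2}$.

*Step 4: the density estimator.* For $\gamma\in\mathcal G$, take $H=h^{-1}K\{(u_1-u_2)/h\}$. A Lipschitz density is bounded, so $|H|\le C/h$. Both projections lie between $0$ and $\sup f$. Moreover, $EH=\int K(v)Ef^*(t_1-t_2+hv)\,dv$, which differs from $f_0$ by at most $C(\tau^2+h^2)$ by (7). Lemma 2, (F1) and (F3) give

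$$E\max_{\mathcal G}|\widehat f-f_0|\le C(\delta+\delta^2/h+\tau^2+h^2)\le C(\tau+n^{-2/5}).$$

Here we used $\delta=o(n^{-1/4})=o(h)$ and $h^2\le C(\delta+n^{-2/5})$. After multiplication by $\sqrt n\,\delta$, the bound tends to zero by (2).

Rounding $\gamma\in\mathcal C$ to $\mathcal G$ changes $\widehat f(\gamma)$ by at most $2L_2\eta h^{-2}\max_kP_n|\widehat x_k|$. This maximum is $O_p(1)$ by (F1) and (F3). Finally, $\sqrt n\,\delta\eta h^{-2}=\sqrt q\,\ell_n/(Mh^2)\le C/M\to0$, which proves (4). ∎

### A.3 Proof of Theorem 4

**Proof** Take $M\to\infty$ slowly enough that both (2) and $\sqrt n\,\delta\|\widehat\Theta-\Theta\|_1=o_p(1)$ hold. In this proof $\nu=2\vee\log p$. By (F1) and (F3), $\|\xi^{(l)}\|_\infty=O_p(\ell_n)$.

*Step 1: the penalty level.* Apply Lemma 2, (F1) and (F3) to the kernels $\widehat x_{1,k}\,\mathrm{sign}(\epsilon_1-\epsilon_2)$, which have mean zero. They show that $\|\mathbf S_0\|_\infty$ has $L_\nu$ norm at most $C\ell_n$. The conditional Markov inequality gives

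$$\alpha_0G^\nu\le E(\|\mathbf S_0\|_\infty^\nu\mid\widehat{\mathbf x}_1,\dots,\widehat{\mathbf x}_n).$$

Since $\alpha_0^{-1/\nu}=O(1)$, it follows that $\lambda=O_p(\ell_n)$.

*Step 2: localization.* Let $\widehat\gamma$ be either of the two estimation errors, and work on the half whose loss it minimizes. With probability tending to one, $\|\widehat\gamma\|_0\le Mq$. Suppose that this holds and that $\|\widehat\gamma\|_2>\delta$. Then $\gamma=\delta\widehat\gamma/\|\widehat\gamma\|_2$ belongs to $\mathcal C$. Convexity and optimality give

$$(\widehat\gamma-\gamma)^{\mathrm T}\mathbf S(\gamma)\le Q(\widehat\gamma)-Q(\gamma)\le\lambda\|\widehat\gamma-\gamma\|_1.$$

As $\widehat\gamma-\gamma$ is a positive multiple of $\gamma$, we get $\gamma^{\mathrm T}\mathbf S(\gamma)\le\lambda\|\gamma\|_1$. Hence

$$4\kappa_l\delta^2/T\le4f_0\gamma^{\mathrm T}\Sigma\gamma\le\Big(\lambda+4\|\xi\|_\infty+\sup_{\mathcal C}\|\mathbf D\|_\infty\Big)\sqrt{Mq}\,\delta.$$

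This forces the term in parentheses to be at least $4\kappa_l\sqrt M\,\ell_n$. By Step 1 and (3), that term is $O_p(\ell_n)$. Therefore $\widehat\gamma^{(1)}$ and $\widehat\gamma^{(2)}$ lie in $\mathcal C$ with probability tending to one.

*Step 3: expansion.* Write $\mathbf S=\mathbf S^{(l)}(\widehat\gamma^{(l)})$. Multiplying the expansion (3) by $\Theta/(4f_0)$ gives, in the supremum norm,

$$\widehat\gamma^{(l)}-\Theta\mathbf S/(4f_0)=\Theta\xi^{(l)}/f_0+o_p(n^{-1/2}).$$

This display and (3) show that $\|\Theta\mathbf S\|_\infty$ and $\|\mathbf S\|_\infty$ are $O_p(\delta)$. By (4), $|\widehat f_0-f_0|=o_p\{(\sqrt n\,\delta)^{-1}\}=o_p(1)$. Replacing $\Theta$ by $\widehat\Theta^{\mathrm T}$ and $f_0$ by $\widehat f_0$ thus changes the left side by

$$O_p(\delta)\big(\|\widehat\Theta-\Theta\|_1+|\widehat f_0-f_0|\big)=o_p(n^{-1/2}).$$

Averaging over $l$ proves (5).

*Step 4: studentization.* The variables $\theta_k^{\mathrm T}\widetilde{\mathbf x}_i\{F(\epsilon_i)-1/2\}/f_0$ are independent and centered. Their variance is $\omega_k^2\ge1/C$, and their third absolute moment is at most $CT^3=o(\sqrt N)$. Lyapunov's theorem and (5) give $\sqrt N(\widehat\beta_k^{\mathrm d}-\beta_{0,k})/\omega_k\xrightarrow{d}\mathcal N(0,1)$.

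By (F1), (F3) and (6), the largest absolute entry of $\widehat\Sigma-\Sigma$ is $O_p(\ell_n+r_n^2)=O_p(\ell_n)$. Put $\mathbf z=\widehat\theta_k-\theta_k$, so that $\|\mathbf z\|_1=o_p(1)$. Then

$$\widehat\theta_k^{\mathrm T}\widehat\Sigma\widehat\theta_k-\Theta_{k,k}=\widehat\theta_k^{\mathrm T}(\widehat\Sigma-\Sigma)\widehat\theta_k+2z_k+\mathbf z^{\mathrm T}\Sigma\mathbf z=O_p(T^2\ell_n)+o_p(1)=o_p(1).$$

Hence $\widehat\omega_k/\omega_k\xrightarrow{p}1$, and Slutsky's lemma completes the proof. ∎

### A.4 Proof of Theorem 1

**Proof** We follow the convexity and contraction scheme of Belloni and Chernozhukov (2011), Wang et al. (2020) and Yang et al. (2026). Taking expectations over the design as well as the errors avoids sample eigenvalue bounds. Applying contraction to the exponential moment avoids a separate concentration inequality.

A U-statistic is an average, over permutations, of means of $m=\lfloor n/2\rfloor\ge n/3$ independent copies of its kernel (Hoeffding, 1963). By Jensen's inequality, bounds on expectations of convex functionals pass from these means to the U-statistic. We use this in Steps 1–3.

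Write $\zeta=\epsilon_1-\epsilon_2$. The vector $\mathbf d$ is symmetric, and its coordinates are sub-Gaussian with variance proxy $2\sigma_n^2$. The mean $\bar{\mathbf d}$ of $m$ independent copies therefore satisfies

$$E\exp(y\|\bar{\mathbf d}\|_\infty)\le2p\exp(3y^2\sigma_n^2/n),\qquad y>0. \tag{11}$$

*Step 1: the penalty level.* The kernel $\mathbf d\,\mathrm{sign}(\zeta)$ has the law of $\mathbf d$. By (11) and Chernoff's bound, $\mathrm{pr}(\|\mathbf S_0\|_\infty>5A\sigma_n\ell_n)\le2p^{1-2A^2}$. If $G>5A\sigma_n\ell_n$, the corresponding conditional probability exceeds $\alpha_0$. By Markov's inequality,

$$\lambda\le c(c_0+5A\sigma_n)\ell_n$$

except with probability $2p^{1-2A^2}/\alpha_0\le p^{-A^2}$.

*Step 2: the cone.* The $k$th coordinate of the kernel of $\mathbf S(0)-\mathbf S_0$ is bounded by $2|d_k|I(|\zeta|\le2a_n)$. Since $\mathrm{pr}(|\zeta|\le2a_n)\to0$, its $\psi_1$ norm is $o(1)$, uniformly in $k$. Its mean is uniformly $o(\ell_n)$ by (6).

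With $\nu=2\vee\log p$, (F1) and (F3) show that $\|\mathbf S(0)-\mathbf S_0\|_\infty$ has $L_\nu$ norm $o(\ell_n)$. It therefore exceeds $c_0\ell_n$ with probability at most $p^{-A_n}$, for some $A_n\to\infty$. Thus $\|\mathbf S(0)\|_\infty\le\lambda/c$ except with probability $\alpha_0+p^{-A_n}$. In that case, with $\mathcal B$ the support of $\beta_0$,

$$-(\lambda/c)\|\widehat\gamma\|_1\le Q(\widehat\gamma)-Q(0)\le\lambda(\|\widehat\gamma_{\mathcal B}\|_1-\|\widehat\gamma_{\mathcal B^c}\|_1).$$

Hence $\|\widehat\gamma\|_1\le(1+\bar c)\sqrt q\,\|\widehat\gamma\|_2$.

*Step 3: fluctuation of the loss.* Let $\Lambda(\gamma)=E\{Q(\gamma)-Q(0)\}$ and

$$\Omega=\sup_{\|\gamma\|_1\le R_1}|Q(\gamma)-Q(0)-\Lambda(\gamma)|.$$

We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For $1$-Lipschitz functions $\phi_i$ vanishing at zero, a convex increasing $\Phi$, and suprema over a bounded set of vectors $(z_i)$, it states that

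$$E\Phi\Big(\tfrac12\sup\Big|\sum\varsigma_i\phi_i(z_i)\Big|\Big)\le E\Phi\Big(\sup\Big|\sum\varsigma_iz_i\Big|\Big).$$

The kernel $|\zeta-B-\mathbf d^{\mathrm T}\gamma|-|\zeta-B|$ is such a function of $\mathbf d^{\mathrm T}\gamma$. Symmetrization and contraction give $Ee^{y\Omega}\le E\exp(4yR_1\|\bar{\mathbf d}\|_\infty)$. By (11), $\Omega\le14A\sigma_n\ell_nR_1$ except with probability $2p^{1-A^2}$.

*Step 4: curvature.* Fix $\gamma$ with $\|\gamma\|_2=R_2$ and $\|\gamma\|_1\le R_1$, and put $V=\mathbf d^{\mathrm T}\gamma$. By (C4),

$$\Lambda(\gamma)=E\int_B^{B+V}\Psi(v)\,dv\ge\gamma^{\mathrm T}E\mathbf S(0)+\kappa_lE\{V^2I(|V|\le\delta_0-2a_n)\}.$$

By (6), the first term is at least $-c_0\ell_nR_1$, and $EV^2\ge2\lambda_{\min}(\Sigma)R_2^2$.

The variable $\widetilde V=(\widetilde{\mathbf x}_1-\widetilde{\mathbf x}_2)^{\mathrm T}\gamma$ has variance proxy $2\sigma^2R_2^2$, so $E\widetilde V^4\le64\sigma^4R_2^4$. It differs from $V$ by at most $2r_nR_1$. On the event $|V|>\delta_0-2a_n$, the hypothesis of the theorem gives $|V|\le2|\widetilde V|$ and $|\widetilde V|>8\sigma R_2\sqrt{\log n}$. This event has probability at most $2n^{-16}$. By the Cauchy–Schwarz inequality, it contributes at most $46\sigma^2R_2^2n^{-8}\le\lambda_{\min}(\Sigma)R_2^2$ to $EV^2$. Therefore

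$$\Lambda(\gamma)\ge\kappa_l\lambda_{\min}(\Sigma)R_2^2-c_0\ell_nR_1.$$

Now suppose that the events of Steps 1–3 hold and that $\|\widehat\gamma\|_2>R_2$. Put $\gamma=R_2\widehat\gamma/\|\widehat\gamma\|_2$. Step 2 gives $\|\gamma\|_1\le R_1$, and convexity of the penalized loss gives $Q(\gamma)-Q(0)\le\lambda R_1$. Hence

$$\kappa_l\lambda_{\min}(\Sigma)R_2^2\le\{c_0+c(c_0+5A\sigma_n)+14A\sigma_n\}\ell_nR_1.$$

By definition, the left side equals $\{2c(c_0+5A\sigma_n)+14A\sigma_n\}\ell_nR_1$, a contradiction. Thus $\|\widehat\gamma\|_2\le R_2$, and Step 2 gives $\|\widehat\gamma\|_1\le R_1$. Adding the exceptional probabilities finishes the proof. ∎

## References

M. A. Arcones and E. Giné. Limit theorems for U-processes. *The Annals of Probability*, 21(3):1494–1542, 1993.

A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, 39(1):82–130, 2011.

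L. Cai, X. Guo, H. Lian, and L. Zhu. Statistical inference for high-dimensional convoluted rank regression. *Journal of the American Statistical Association*, 2025. arXiv:2405.14652.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

J. Fan, C. Ma, and K. Wang. Comment on "A tuning-free robust and efficient approach to high-dimensional regression". *Journal of the American Statistical Association*, 115(532):1720–1725, 2020a.

Y. Fan, F. Han, W. Li, and X.-H. Zhou. On rank estimators in increasing dimensions. *Journal of Econometrics*, 214(2):379–412, 2020b.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

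S. Heiler and R. Willers. Asymptotic normality of R-estimates in the linear model. *Statistics*, 19(2):173–184, 1988.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325, 1948.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

J. Jurečková. Asymptotic linearity of a rank statistic in regression parameter. *The Annals of Mathematical Statistics*, 40(6):1889–1900, 1969.

J. Jurečková. Central limit theorem for Wilcoxon rank statistics process. *The Annals of Statistics*, 1(6):1046–1060, 1973.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

M. Omelka. Second-order linearity of Wilcoxon statistics. *Annals of the Institute of Statistical Mathematics*, 59:385–402, 2007.

R. P. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61(1):123–137, 1993.

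J. Tu, S. Wu, Y. Zhang, and W.-X. Zhou. Generalized rank regression. arXiv:2605.23318, 2026.

S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, 42(3):1166–1202, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

L. Wang, B. Peng, J. Bradic, R. Li, and Y. Wu. A tuning-free robust and efficient approach to high-dimensional regression. *Journal of the American Statistical Association*, 115(532):1700–1714, 2020.

S. Yang, D. Zhao, and R. Li. Statistical inference for high-dimensional partially linear models via debiased rank Lasso. *Journal of Machine Learning Research*, 27(166):1–75, 2026.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76(1):217–242, 2014.
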